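# A short proof of the asymptotic normality of a nearest neighbor estimate of the residual variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devroye, Györfi, Lugosi, and Walk showed that a nearest neighbor estimate of the second moment of the regression function is asymptotically normal, with an explicit variance, whenever $X$ has a density and $Y$ is bounded. We give a short, self-contained proof under the same hypotheses. One law of large numbers for Voronoi cells handles all the conditional variances that occur. This law, including the dimension-dependent constant in the limit, is read off from a single integral. An example shows that non-asymptotic bounds on the variance must depend on the dimension.

**Key words:** residual variance, nearest neighbor estimate, central limit theorem, Voronoi cells, Lebesgue points.

## 1 Introduction

This paper gives a simpler proof of the central limit theorem of Devroye, Györfi, Lugosi, and Walk [6, Theorem 1]. What makes the theorem delicate is its generality: the density of the observation is arbitrary, and the regression function is merely bounded and measurable. We keep this generality and prove every fact about nearest neighbors and Voronoi cells that we use.

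Consider a random pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with $\mathbb E[Y^2]<\infty$. Write $\mu$ for the law of $X$, and put
$$m(x)=\mathbb E[Y\mid X=x],\qquad M_2(x)=\mathbb E[Y^2\mid X=x].$$
The least mean squared error with which $Y$ can be predicted from $X$ is the *residual variance*
$$L^*=\mathbb E[Y^2]-S^*,\qquad\text{where } S^*=\mathbb E[m(X)^2].$$
Only $S^*$ is hard to estimate. The data are $2n$ independent copies of $(X,Y)$, arranged in two samples $D_n=\{(X_j,Y_j)\}_{j\le n}$ and $D_n'=\{(X_j',Y_j')\}_{j\le n}$.

Nearest neighbor estimates of $L^*$ were studied by Devroye, Schäfer, Györfi, and Walk [7], Evans and Jones [8], Liitiäinen, Corona, and Lendasse [11], and Devroye, Ferrario, Györfi, and Walk [4]. Györfi and Walk [10] proved a normal limit law for a partitioning estimate. The related limit laws of Baryshnikov and Yukich [1] for stabilizing functionals and of Chen and Han [3] for matching estimators assume a density that is continuous on a compact support. For the theorem considered here, the only earlier proof we know is that of [6].

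That proof imports three results on Voronoi cells from [5]: moment bounds, a bound on the diameter, and the limit of the second moment, whose proof is a coupling argument of several pages. It treats each conditional moment separately, using Stone's lemma and repeated approximation by continuous functions. It also uses two Efron–Stein estimates, the Berry–Esseen theorem, and a central limit theorem for exchangeable arrays.

Here the conditional moments are recognized as three instances of one average over Voronoi cells. A formula for the joint moments of two cells, (4.5) below, shows at once that this average concentrates, that the roughness of $m$ and $M_2$ is harmless, and what the limit is. This removes the coupling, Stone's lemma, the approximation arguments, and the Efron–Stein estimate for squared cell measures. Taylor's formula replaces both quoted limit theorems. The outside results we need are Lebesgue's differentiation theorem, Lévy's continuity theorem, and one application of the Efron–Stein inequality.

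Several ideas are borrowed. The splitting of the estimate into three terms, and the use of the Efron–Stein inequality for the last one, come from [6]. Covering by cones goes back to Stone [15] and is applied to Voronoi cells in [5]. Moments of one cell are expressed through empty unions of balls by Gilbert [9] and in [5]. Proving a weak law by rescaling around two Lebesgue points is the method of Penrose and Yukich [13] and Penrose [12], and our Theorem 2 is a law of their type. They couple the sample with Poisson processes, which the explicit integral lets us avoid.

Section 2 states the central limit theorem and the law of large numbers behind it. Section 3, which the proofs do not use, explains why our constants depend on $d$. Section 4 contains the proofs.

## 2 The nearest neighbor estimate and its limit law

Let $X_{1,n}(x)$ be the point among $X_1,\dots,X_n$ closest to $x$ in Euclidean distance, with ties going to the smaller index, and let $m_n(x)$ be its label. The estimate of $S^*$ introduced in [6] is
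$$S_n=\frac1n\sum_{j=1}^nY_j'\,m_n(X_j').$$

Write $\lambda$ for Lebesgue measure and $B_{x,r}$ for the closed ball with center $x$ and radius $r$. With $\overline 1=(1,0,\dots,0)$ and $V$ uniform on $B_{0,1}$, set
$$W=\frac{\lambda(B_{\overline1,1}\cup B_{V,\|V\|})}{\lambda(B_{0,1})},\qquad \alpha(d)=\mathbb E\left[\frac2{W^2}\right].$$

**Theorem 1.** (Devroye, Györfi, Lugosi, and Walk [6]) *Let $\mu$ be absolutely continuous and let $|Y|<L$ almost surely, for some constant $L$. Put $\sigma^2=\sigma_1^2+\sigma_2^2$, where*
$$\sigma_1^2=\int M_2^2\,d\mu-\left(\int m^2\,d\mu\right)^2,\qquad \sigma_2^2=\alpha(d)\int(M_2-m^2)\,m^2\,d\mu .$$
*Then*
$$\sqrt n\,(S_n-\mathbb ES_n)\xrightarrow{\mathcal D}N(0,\sigma^2).$$

In [6] it is assumed that $\sigma_1>0$, and the conclusion is stated after division by $\sigma$. Our proof does not need this assumption. It also shows that $n\operatorname{Var}(S_n)\to\sigma^2$.

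Let $A_j$ be the Voronoi cell of $X_j$, that is, the set of points whose nearest neighbor among $X_1,\dots,X_n$ is $X_j$. For a bounded measurable function $g$, define
$$w_j(g)=n\int_{A_j}g\,d\mu,\qquad Z_j=n\mu(A_j).$$

**Theorem 2.** *Let $\mu$ be absolutely continuous, and let $g:\mathbb R^d\to\mathbb R$ and $h:\mathbb R^d\times\mathbb R\to\mathbb R$ be bounded and measurable. Put $a_1=1$ and $a_2=\alpha(d)$. Then, for $p=1,2$,*
$$\frac1n\sum_{j=1}^nh(X_j,Y_j)\,w_j(g)^p\to a_p\,\mathbb E\big[h(X,Y)\,g(X)^p\big]\qquad\text{in }L_2 .$$

The case $p=1$ yields $\sigma_1^2$, and the case $p=2$ yields $\sigma_2^2$. Both theorems are proved in Section 4.

## 3 Illustration: the role of the dimension

Lemma 1 and Theorem 2 of [6] assert the dimension-free bounds $\mathbb E[Z_1^k]\le k!$ and $\operatorname{Var}(S_n)\le9L^4/n$. The following example, an extreme case of the "hubs" of high-dimensional data [14], shows that both fail for large $d$.

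Let $X=T\Theta$, where $T$ is uniform on $[1,2]$ and $\Theta$ is uniform on the unit sphere. Let $Y$ be uniform on $\{0,1\}$, and take $T,\Theta,Y$ independent. Then $X$ has a density. Fix $n\ge2$ and let $d\to\infty$. Since $\mathbb E\langle\Theta_k',\Theta_j\rangle^2=1/d$,
$$\|X_k'-X_j\|^2-(T_k')^2-T_j^2\to0\qquad\text{in probability.}$$
Hence, with probability tending to one, all the $X_k'$ have the same nearest neighbor $X_J$, where $J$ minimizes $T_j$. It follows that
$$\mathbb E[Z_1^2]=n\,\mathbb P\{X_{1,n}(X_1')=X_{1,n}(X_2')\}\to n$$
and
$$\operatorname{Var}(S_n)\to\operatorname{Var}\left(Y_1\cdot\frac1n\sum_{k=1}^nY_k'\right)=\frac1{16}+\frac1{8n}.$$
For large $n$, these limits contradict the two bounds.

**Remark.** In the proof of [6, Lemma 1], Jensen's inequality gives a stochastic comparison opposite to the one required. The central limit theorem is not affected, because it only needs moment bounds for fixed $d$. Lemma 1 below supplies them.

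## 4 Proofs

We begin with some notation and two lemmas on Voronoi cells. Throughout, $n\ge3$ and $f$ is the density of $\mu$. Distance ties have probability zero and are ignored.

Lebesgue's differentiation theorem [16] says that if $\psi$ is integrable on $\mathbb R^d$, then $\lambda$-almost every $x$ is a Lebesgue point of $\psi$, meaning that $r^{-d}\int_{B_{x,r}}|\psi-\psi(x)|\,d\lambda\to0$ as $r\downarrow0$. Given a bounded measurable $g$, call $x$ *regular* if $f(x)>0$ and $x$ is a Lebesgue point of both $f$ and $gf$. Thus $\mu$-almost every $x$ is regular. For such $x$, put
$$r=(nf(x))^{-1/d},\qquad g_{n,x}(u)=\frac{(gf)(x+ru)}{f(x)} .$$
The substitution $y=x+ru$ turns $n\,g(y)\,\mu(dy)$ into $g_{n,x}(u)\,du$. For every $K>0$ and every bounded Borel set $F$, regularity gives
$$g_{n,x}\to g(x)\quad\text{in }L_1(B_{0,K}),\tag{4.1}$$
$$n\mu(x+rF)\to\lambda(F),\tag{4.2}$$
$$n\int_{B_{x,Kr}}|g-g(x)|\,d\mu\to0.\tag{4.3}$$
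For (4.3), use $|g-g(x)|f\le|gf-g(x)f(x)|+|g(x)|\,|f-f(x)|$.

We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation given $X_1=x_1$ and $X_2=x_2$, where $x_1\ne x_2$. The value of $r$ at $x_j$ is denoted by $r_j$.

By compactness of the unit sphere, $\mathbb R^d$ is covered by a finite number $\gamma=\gamma(d)$ of closed circular cones $C$ with apex $0$ and half-angle $\pi/6$. For $j=1,2$, let $R_j$ be the smallest $s$ such that each of the $\gamma$ sets $(X_j+C)\cap B_{X_j,s}$ contains one of $X_3,\dots,X_n$. Put $R_j=\infty$ if there is no such $s$.

**Lemma 1.** *For $j=1,2$:*

(i) *$A_j\subset B_{X_j,R_j}$ almost surely.*

(ii) *$\mathbb P_*\{Z_j>t\}\le\gamma e^{-t/(3\gamma)}$ for $t>0$. In particular, each moment $\mathbb E_*[Z_j^k]$ is bounded uniformly in $n,x_1,x_2$.*

(iii) *If $x_j$ is regular, then $\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P_*\{R_j>Kr_j\}=0$.*

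*Proof.* Translate so that $x_j=0$. Let $\rho_C$ be the smallest norm of those of $X_3,\dots,X_n$ that lie in $C$, or $\infty$ if there are none. Then $R_j=\max_C\rho_C$. If $y,z\in C$ and $0<\|z\|<\|y\|$, then
$$\|y-z\|^2\le\|y\|^2+\|z\|^2-\|y\|\|z\|<\|y\|^2 .$$
Hence $A_j\cap C\subset B_{0,\rho_C}$, which proves (i).

The function $\varphi_C(s)=\mu(C\cap B_{0,s})$ is continuous, nondecreasing and zero at $0$, and
$$\mathbb P_*\{\rho_C>s\}=(1-\varphi_C(s))^{n-2}\le e^{-n\varphi_C(s)/3}.\tag{4.4}$$
Therefore $\mathbb P_*\{n\varphi_C(\rho_C)>t\}\le e^{-t/3}$. Indeed, either the event is empty, or $n\varphi_C(s)=t$ for some $s$ and the event implies $\rho_C>s$. Since $Z_j\le\sum_Cn\varphi_C(\rho_C)$, the union bound gives (ii).

By (4.4) and (4.2), the upper limit in (iii) is at most $\sum_Ce^{-\lambda(C\cap B_{0,K})/3}$, which tends to zero as $K\to\infty$. □

**Lemma 2.** *Let $x_1\ne x_2$ be regular for $g$, let $p\in\{1,2\}$ and $q\in\{0,1,2\}$, and put $a_0=1$. Then*
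$$\mathbb E_*\big[w_1(g)^p\,w_2(g)^q\big]\to a_pa_q\,g(x_1)^pg(x_2)^q .$$

*Proof.* Fix $K$, and define $\widetilde w_j$ like $w_j(g)$, with $A_j\cap B_{x_j,Kr_j}$ in place of $A_j$. Both variables are at most $Z_j\sup|g|$ in absolute value, and they agree when $R_j\le Kr_j$, by Lemma 1(i). The Cauchy–Schwarz inequality and Lemma 1(ii), (iii) therefore give
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E_*\big|w_1(g)^pw_2(g)^q-\widetilde w_1^{\,p}\widetilde w_2^{\,q}\big|=0 .$$
So it suffices to find the limit of $\mathbb E_*[\widetilde w_1^{\,p}\widetilde w_2^{\,q}]$ as $n\to\infty$ and then $K\to\infty$.

For $\mathbf u=(u_1,\dots,u_p)$, let $F(\mathbf u)=\bigcup_{k\le p}B_{u_k,\|u_k\|}$. Take $n$ so large that the two balls $B_{x_j,2Kr_j}$ are disjoint. If $\mathbf u\in B_{0,K}^p$, then $x_1+r_1F(\mathbf u)$ lies in the first ball. The points $x_1+r_1u_k$ all belong to $A_1$ exactly when this set contains none of $X_3,\dots,X_n$. The same holds at $x_2$. Writing the powers as multiple integrals and using Fubini's theorem, we get
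$$
\begin{aligned}
\mathbb E_*[\widetilde w_1^{\,p}\widetilde w_2^{\,q}]=\int_{B_{0,K}^p}\int_{B_{0,K}^q}&\Big(1-\mu\big(x_1+r_1F(\mathbf u)\big)-\mu\big(x_2+r_2F(\mathbf v)\big)\Big)^{n-2}\\
&\times\prod_{k\le p}g_{n,x_1}(u_k)\prod_{k\le q}g_{n,x_2}(v_k)\,d\mathbf v\,d\mathbf u .
\end{aligned}\tag{4.5}
$$
(If $q=0$, everything involving $\mathbf v$ is omitted.)

The first factor lies in $[0,1]$ and, by (4.2), tends pointwise to $e^{-\lambda(F(\mathbf u))}e^{-\lambda(F(\mathbf v))}$. The remaining factors are functions of separate variables, so by (4.1) their product tends in $L_1$ to the constant $g(x_1)^pg(x_2)^q$. Letting $n\to\infty$ and then $K\to\infty$, we obtain the limit $I_pI_q\,g(x_1)^pg(x_2)^q$, where
$$I_0=1,\qquad I_p=\int_{(\mathbb R^d)^p}e^{-\lambda(F(\mathbf u))}\,d\mathbf u .$$

It remains to check that $I_p=a_p$. The map $u_1\mapsto s=\lambda(B_{0,\|u_1\|})$ carries $\lambda$ to Lebesgue measure on $[0,\infty)$, so $I_1=\int_0^\infty e^{-s}ds=1$. By symmetry, $I_2$ is twice the integral over $\|u_2\|\le\|u_1\|$. An orthogonal map and a dilation taking $u_1$ to $\overline1$ show that the integral over these $u_2$ equals $s\,\mathbb E[e^{-sW}]$. Thus
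$$I_2=2\,\mathbb E\int_0^\infty se^{-sW}ds=\mathbb E\left[\frac2{W^2}\right]=\alpha(d).\qquad\square$$

### Proof of Theorem 2

Put $\xi_j=h(X_j,Y_j)w_j(g)^p$ and $\overline h(x)=\mathbb E[h(X,Y)\mid X=x]$, and let $\ell$ be the asserted limit. The labels are independent given $X_1,\dots,X_n$, so
$$\mathbb E[\xi_1]=\mathbb E\big[\overline h(X_1)w_1(g)^p\big],\qquad \mathbb E[\xi_1\xi_2]=\mathbb E\big[\overline h(X_1)\overline h(X_2)w_1(g)^pw_2(g)^p\big].$$
Condition on $X_1,X_2$ and apply Lemma 2 with $q=0$ and with $q=p$. Lemma 1(ii) permits bounded convergence, so $\mathbb E[\xi_1]\to\ell$ and $\mathbb E[\xi_1\xi_2]\to\ell^2$. It also gives $\mathbb E[\xi_1^2]=O(1)$. By symmetry,
$$\mathbb E\left[\Big(\frac1n\sum_{j=1}^n\xi_j-\ell\Big)^2\right]=\frac{\mathbb E[\xi_1^2]}n+\frac{n-1}n\,\mathbb E[\xi_1\xi_2]-2\ell\,\mathbb E[\xi_1]+\ell^2\to0.\qquad\square$$

### Proof of Theorem 1

We may assume that $|m|\le L$ and $0\le M_2\le L^2$ everywhere. Let $G_n=\mathbb E[S_n\mid X_1,\dots,X_n]$. As in [6], write $\sqrt n(S_n-\mathbb ES_n)=U_n+V_n+W_n$, where
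$$U_n=\sqrt n\,(S_n-\mathbb E[S_n\mid D_n]),\quad V_n=\sqrt n\,(\mathbb E[S_n\mid D_n]-G_n),\quad W_n=\sqrt n\,(G_n-\mathbb EG_n).$$
We show that, for every real $t$,
$$\mathbb E[e^{itU_n}\mid D_n]\to e^{-t^2\sigma_1^2/2}\quad\text{in probability},\tag{4.6}$$
$$\mathbb E[e^{itV_n}]\to e^{-t^2\sigma_2^2/2},\tag{4.7}$$
$$\mathbb E[W_n^2]\to0.\tag{4.8}$$
Since $V_n$ is a function of $D_n$, (4.6), (4.7) and bounded convergence give
$$\mathbb E[e^{it(U_n+V_n)}]=\mathbb E\big[e^{itV_n}\,\mathbb E[e^{itU_n}\mid D_n]\big]\to e^{-t^2\sigma^2/2}.$$
The theorem then follows from Lévy's continuity theorem and (4.8).

For (4.6) and (4.7) we use Lyapunov's classical estimate. If $\eta_1,\dots,\eta_n$ are independent and centered, and $s^2=\frac1n\sum_j\mathbb E[\eta_j^2]$, then
$$\left|\mathbb E\exp\Big(\frac{it}{\sqrt n}\sum_{j=1}^n\eta_j\Big)-e^{-t^2s^2/2}\right|\le\frac{|t|^3}{n^{3/2}}\sum_{j=1}^n\mathbb E|\eta_j|^3.\tag{4.9}$$
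Indeed, by Taylor's formula, the characteristic functions of $\eta_j$ and of a centered normal variable with the same variance differ at $\theta$ by at most $|\theta|^3\mathbb E|\eta_j|^3$. Now use $|\prod b_j-\prod c_j|\le\sum|b_j-c_j|$, valid for numbers in the unit disk.

**Proof of (4.6).** Given $D_n$, the variables $Y_j'm_n(X_j')$ are i.i.d. and bounded by $L^2$. Since $m_n=Y_j$ on $A_j$, their conditional variance is
$$s_n^2=\int M_2m_n^2\,d\mu-\Big(\int m\,m_n\,d\mu\Big)^2=\frac1n\sum_{j=1}^nY_j^2w_j(M_2)-\Big(\frac1n\sum_{j=1}^nY_jw_j(m)\Big)^2 .$$
By Theorem 2 with $p=1$, this tends in probability to $\mathbb E[Y^2M_2(X)]-(\mathbb E[Ym(X)])^2=\sigma_1^2$. Applying (4.9) conditionally on $D_n$ gives (4.6), since its right-hand side is at most $8L^6|t|^3/\sqrt n$.

**Proof of (4.7).** We have
$$V_n=\frac1{\sqrt n}\sum_{j=1}^n(Y_j-m(X_j))\,w_j(m).$$
Given $X_1,\dots,X_n$, the summands are independent and centered, and the $j$-th is at most $2L^2Z_j$ in absolute value. By Theorem 2 with $p=2$, their average conditional variance satisfies
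$$\tau_n^2=\frac1n\sum_{j=1}^n\big(M_2(X_j)-m(X_j)^2\big)\,w_j(m)^2\to\sigma_2^2\qquad\text{in }L_2 .$$
Apply (4.9) conditionally and take expectations. By Lemma 1(ii),
$$\big|\mathbb E[e^{itV_n}]-\mathbb E[e^{-t^2\tau_n^2/2}]\big|\le\frac{8L^6|t|^3\,\mathbb E[Z_1^3]}{\sqrt n}\to0,$$
and (4.7) follows.

**Proof of (4.8).** Note that $G_n=\int m(y)\,m(X_{1,n}(y))\,\mu(dy)$. Let $G_n^{(j)}$ be the same integral with $X_j$ removed from the sample. The Efron–Stein inequality [2, Theorem 3.1] states that a square-integrable function $G$ of independent variables satisfies $\operatorname{Var}(G)\le\sum_j\mathbb E[(G-G^{(j)})^2]$ whenever each $G^{(j)}$ is a function of the variables other than the $j$-th. By symmetry,
$$\mathbb E[W_n^2]\le n^2\,\mathbb E\big[(G_n-G_n^{(1)})^2\big].$$

Removing $X_1$ changes the nearest neighbor of $y$ only if $y\in A_1$. In that case both $y$ and some remaining sample point lie within $R_1$ of $X_1$. The new nearest neighbor is therefore within $2R_1$ of $y$, and within $3R_1$ of $X_1$. Hence $n|G_n-G_n^{(1)}|\le LZ_1\delta_n$, where
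$$\delta_n=\max\big\{|m(X_k)-m(X_1)|:\ k\le n,\ \|X_k-X_1\|\le3R_1\big\}\le2L .$$

Let $x_1$ be regular for $m$, fix $K$, and take $n$ so large that $x_2\notin B_{x_1,3Kr_1}$. Bounding the maximum by a sum on the event $\{R_1\le Kr_1\}$, we get
$$\mathbb E_*[\delta_n]\le2L\,\mathbb P_*\{R_1>Kr_1\}+n\int_{B_{x_1,3Kr_1}}|m-m(x_1)|\,d\mu .$$
By (4.3) and Lemma 1(iii), $\mathbb E_*[\delta_n]\to0$. Bounded convergence gives $\mathbb E[\delta_n]\to0$, and hence $\mathbb E[\delta_n^4]\to0$. By Lemma 1(ii),
$$\mathbb E[W_n^2]\le L^2\sqrt{\mathbb E[Z_1^4]\,\mathbb E[\delta_n^4]}\to0 .$$
This proves (4.8) and the theorem. □

Finally, $U_n,V_n,W_n$ are orthogonal and $0\le s_n^2\le L^4$, so the same limits give
$$n\operatorname{Var}(S_n)=\mathbb E[s_n^2]+\mathbb E[\tau_n^2]+\mathbb E[W_n^2]\to\sigma^2 .$$
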